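# On the predictive cost of the generalized principle of indifference

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaMont and Wiggins define an objective prior by asking that a statistical Gibbs entropy vanish, as nearly as possible, at every parameter value. We bound what this requirement costs in prediction. Our results concern regular models on compact convex parameter sets, in the limit of large sample size $N$. For every such model with one parameter, keeping the entropy within a small tolerance $\epsilon$ of zero forces a worst-case predictive loss of order $\epsilon^{-2/5}/N$, and an explicit discrete prior attains this order. For $K$ parameters we construct a prior with entropy within $\epsilon$ of zero and loss $O(K\epsilon^{-2}/N)$, with an absolute constant. The entropy error can therefore be made independent of dimension while the loss stays of optimal order. In contrast, for a normal mean in a cube, the scaled Jeffreys prior has entropy error $K$ at the corners, and product priors of fixed small accuracy have loss at least of order $K^{7/5}/N$.

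## I. INTRODUCTION

Bayesian evidence and cross-validation can rank models very differently. LaMont and Wiggins proposed to reconcile them through the choice of prior [1,2]. Treating sample size as inverse temperature, they introduced a learning capacity, since applied to neural networks [3], and a Gibbs entropy $\overline S$. This entropy is the bias of the log evidence as an estimate of predictive performance. Their *generalized principle of indifference* (GPI) selects a sample-size-dependent prior for which the bias vanishes at every parameter value.

### A. Exact indifference

When can the principle be satisfied? Ref. [1] gives exact solutions for several models with symmetry. It also gives an asymptotic solution at interior points of regular models, namely a scaled Jeffreys prior. For other cases it recommends minimizing the largest violation.

That prescription needs a second criterion. A unit point mass has zero entropy at every true parameter, although it learns nothing from the data. The substantive question is how small the violation can be for a prior that predicts well.

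### B. Approximate indifference

We answer this question, up to absolute constants, for regular one-parameter models on a compact interval. Every positive accuracy $\epsilon$ is compatible with a loss proportional to $1/N$, but the best coefficient grows like $\epsilon^{-2/5}$. The lower bound covers all priors, with no assumption of smoothness or symmetry.

In $K$ dimensions one might expect the violations of the separate coordinates to add. They do for product priors. We construct a different prior, on a net and its midpoints, for which they do not.

### C. Outline

Sec. II defines the trade-off and reduces it to a normal model. Sec. III states the results and describes the priors. Sec. IV discusses related work and limitations. The Appendices contain the remaining proofs.

## II. METHODS

### A. Regular models

We call a model $q(x|\theta)>0$ *regular* if the following conditions hold.

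1. The parameter set $\Theta\subset\mathbb R^K$ is compact and convex, with nonempty interior.
2. Distinct parameters give distinct distributions, and the Fisher information $I(\theta)$ is positive definite on $\Theta$.
3. The function $\log q$ is $C^3$ in $\theta$. Its derivatives of orders one to three are bounded by a function $B(x)$ with $\sup_\theta\mathbb E_\theta B^k<\infty$ for every $k$.

Examples include the normal, exponential and Gamma models of Ref. [1], restricted to compact convex sets of parameters. A prior is any nonzero finite measure $w$ on $\Theta$. As in Ref. [1], it need not be normalized and may depend on $N$.

### B. The price of indifference

Let $Z_N=\int\prod_{i\le N}q(X_i|\theta')\,w(d\theta')$, where the observations are independent draws from $q(\cdot|\theta)$. Define

$$D_N(\theta)=\mathbb E_\theta\log\frac{\prod_{i\le N}q(X_i|\theta)}{Z_N},\qquad G_N(\theta)=D_{N+1}(\theta)-D_N(\theta),$$

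with the same $w$ in both terms. The *predictive loss* $G_N$ is the expected Kullback–Leibler divergence from the truth to the posterior predictive distribution. The finite-difference Gibbs entropy used in Ref. [1] to compute GPI priors is

$$\overline S(\theta;N,w)=(N+1)\,\mathbb E_\theta\log Z_N-N\,\mathbb E_\theta\log Z_{N+1}=NG_N(\theta)-D_N(\theta).\tag{1}$$

We define the *price of indifference* at accuracy $\epsilon$ by

$$\mathcal P(\epsilon)=\inf\Big\{\limsup_{N\to\infty}\,N\sup_\theta G_N(\theta)\ :\ \limsup_{N\to\infty}\,\sup_\theta|\overline S(\theta;N,w_N)|\le\epsilon\Big\}.$$

The infimum is over all sequences of priors $(w_N)$. The natural benchmark is the equipartition value $K/2$.

### C. The local normal model

Let $w$ now be a nonzero measure on $\mathbb R^K$ with uniformly bounded mass on unit balls. We observe $X=h+W$, where $W$ is standard normal. Put

$$m(x)=\int e^{-|x-h|^2/2}\,w(dh),\qquad u=\log m,\qquad T(x)=x+\nabla u(x).$$

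Here $T$ is the posterior mean. The counterparts of $D_N$, $2NG_N$ and $\overline S$ are

$$D(h)=-\mathbb E\,u(X)-\tfrac K2,\qquad R(h)=\mathbb E|T(X)-h|^2,\qquad S=\tfrac12R-D.$$

Stein's integration by parts [4] gives

$$S(h)=\mathbb E\,g(h+W),\qquad g=u+\tfrac12|\nabla u|^2+\Delta u+K.\tag{2}$$

If $w$ has an atom of weight at least one within distance $r$ of $h$, keeping only that atom in $m$ gives $D(h)\le r^2/2$. In that case

$$R(h)\le r^2+2S(h).\tag{3}$$

Call a sequence $(w_N)$ *tame* if, for some $r$, the masses of the balls of radius $r/\sqrt N$ centered in $\Theta$ stay bounded away from zero and infinity for large $N$.

**Lemma 1.** *In a regular model the following hold, also along subsequences.*

*(i) If $\sup_\theta|\overline S|$ and $N\sup_\theta G_N$ are bounded, then $(w_N)$ is tame.*

*(ii) Let $(w_N)$ be tame and $\theta_N\in\Theta$. The images of $w_N$ under $\theta\mapsto\sqrt N\,I(\theta_N)^{1/2}(\theta-\theta_N)$ have a vaguely convergent subsequence. Along any such subsequence, $\overline S(\theta_N)\to S(0)$ and $NG_N(\theta_N)\to R(0)/2$, computed for the limiting measure.*

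The proof, in Appendix A, uses standard local asymptotics [5].

## III. RESULTS

### A. Two limiting examples

*A point mass.* If $w=\delta_{\theta'}$, then $D_N(\theta)$ is proportional to $N$. Eq. (1) gives $\overline S\equiv0$, while $G_N$ does not decrease with $N$.

*The scaled Jeffreys prior.* Consider a normal model with identity covariance and mean in $[0,1]^K$. The asymptotic GPI prior of Ref. [1] has density $(N/2\pi)^{K/2}e^{-K}$, and $\overline S\to0$ at interior points.

At a corner the local limit has $m(x)=\prod_ie^{-1}\Phi(x_i)$, where $\Phi$ is the normal distribution function. In one coordinate $u''=-xu'-u'^2$, and $\mathbb E\,Wu'(W)=\mathbb E\,u''(W)$. Hence $\mathbb E[u''+u'^2/2]=0$. Since $\mathbb E\log\Phi(W)=-1$, Eq. (2) gives

$$\overline S\to-K\quad\text{at a corner}.$$

This error is as large as the whole Akaike penalty.

### B. Approximate indifference in any dimension

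**Theorem 1.** *There is an absolute constant $C$ such that every regular model with $K$ parameters satisfies*

$$K/2\le\mathcal P(\epsilon)\le CK/\epsilon^2\qquad(0<\epsilon\le1).$$

*Prior.* In the local model, take points $a_j$ at mutual distances at least $L$ and set

$$w=\sum_{j,k}e^{-|a_j-a_k|^2/8}\,\delta_{(a_j+a_k)/2}.\tag{4}$$

The diagonal terms give each $a_j$ unit weight. The other terms place very small weights at the midpoints.

*Analysis.* These weights make the evidence a perfect square:

$$m=\psi^2,\qquad\psi=\sum_j\psi_j,\qquad\psi_j(x)=e^{-|x-a_j|^2/4}.$$

Eq. (2) becomes $g=2\log\psi+2\Delta\psi/\psi+K$. Each summand satisfies $\Delta\psi_j=-(\log\psi_j+K/2)\psi_j$. With $p_j=\psi_j/\psi$, we obtain the exact identity

$$g=-2\sum_jp_j\log p_j.\tag{5}$$

Thus $g$ is small unless two or more of the $a_j$ nearly tie for closest to $x$. Appendix B shows that near-ties are rare:

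$$0\le S(h)\le C\sqrt K/L\quad\text{if }L\ge30\sqrt K\text{ and }\min_j|h-a_j|\le L.\tag{6}$$

*Proof of Theorem 1.* Measure the squared separation of $\theta,\theta'\in\Theta$ by

$$N(\theta-\theta')^{\mathsf T}I\big(\tfrac{\theta+\theta'}2\big)(\theta-\theta').$$

Choose a maximal $L$-separated subset of $\Theta$, and define $w_N$ by Eq. (4) using these squared separations. Convexity keeps the midpoints in $\Theta$.

Maximality, separation and the Gaussian decay of the weights make $(w_N)$ tame. Every local limit has the form (4), with some $a_j$ within distance $L$ of the origin. Take $L$ to be a sufficiently large absolute multiple of $\sqrt K/\epsilon$. Lemma 1 and Eqs. (3) and (6) then give accuracy $\epsilon$ and $\mathcal P(\epsilon)\le L^2/2+\epsilon$.

For the lower bound, apply Lemma 1 around an interior point. Every estimator of an unrestricted normal mean has $\sup_hR(h)\ge K$. ∎

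### C. The optimal price for one parameter

**Theorem 2.** *There are absolute constants $c,C,\epsilon_0>0$ such that every regular one-parameter model on a compact interval satisfies*

$$c\,\epsilon^{-2/5}\le\mathcal P(\epsilon)\le C\,\epsilon^{-2/5}\qquad(0<\epsilon\le\epsilon_0).$$

*The lower bound also holds along any subsequence of sample sizes.*

*Prior.* Use $\sqrt N$ times Fisher arclength as the coordinate. Place unit atoms at spacing $4b$, where $b$ is large. At distance $\kappa$ on either side of each midpoint, place an atom of weight

$$(1+\gamma/b^2)\,e^{-2b^2+\kappa^2/2}.\tag{7}$$

The constants $\kappa\approx1.2225$ and $\gamma=\gamma_*+O(b^{-2})$, with $\gamma_*\approx2.2264$, are defined in Appendix C.

*Analysis.* The loss is $O(b^2)$ by Eq. (3). The posterior passes from one unit atom to the next in a layer of width about $1/b$, and $g$ is concentrated in these layers. The choices of $\gamma$ and $\kappa$ cancel the zeroth and second moments of $g$ across a layer. The fourth moment remains and contributes $O(b^{-5})$ to $S$. Taking $b$ of order $\epsilon^{-1/5}$ gives the upper bound (Appendix C).

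For the converse, we show that an endpoint forces every sufficiently accurate prior with bounded loss to contain a sharp layer. Positivity of the prior then prevents the fourth moment from being cancelled together with the lower ones (Appendix D).

Theorem 2 also applies to the minimax prescription of Ref. [1]. Point masses achieve zero violation, so any prior that minimizes the largest violation has $\overline S\equiv0$. In a regular one-parameter model, every sequence of such priors has $N\sup_\theta G_N\to\infty$.

### D. Product priors

**Corollary.** *For the normal model with identity covariance and mean in $[0,1]^K$, restricting to product priors raises the price to at least $cK^{7/5}\epsilon^{-2/5}$ for $\epsilon\le\epsilon_0$.*

*Proof.* Both $\overline S$ and $G_N$ are sums over coordinates, so the oscillations of the coordinate entropies add. Multiplying a factor of the prior by a constant shifts its entropy and leaves its loss unchanged.

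After centering each entropy and passing to a subsequence, the factors therefore have accuracies $\epsilon_i$ with $\sum_i\epsilon_i\le\epsilon$. Theorem 2 and convexity give a price of at least $c\sum_i\epsilon_i^{-2/5}\ge cK^{7/5}\epsilon^{-2/5}$. ∎

## IV. DISCUSSION

### A. Comparison with existing approaches

Refs. [1,2] are the closest earlier work. We know of no previous quantitative bounds on the trade-off between GPI accuracy and predictive loss. Discrete priors that depend on sample size also arise from maximizing mutual information, as emphasized by Mattingly, Transtrum, Abbott and Machta [6]. Those priors equalize $D_N$ on their support. The GPI asks to equalize $NG_N-D_N$ on the whole model.

Several of our tools are classical. The expression $\Delta\sqrt m/\sqrt m$ appears in Stein's risk formula [4] and in its predictive version by George, Liang and Xu [7]. The function $-g$ is the pointwise Perelman-type entropy for the heat equation studied by Ni [8]. In terms of $\psi=\sqrt m$, the equation $g=0$ is the stationary logarithmic Schrödinger equation, and the $\psi_j$ are its Gaussian solitons [9]. Well-separated solitons are known to superpose approximately [10]. Eq. (4) uses the fact that the square of such a superposition is the evidence of a positive prior. The sign-change and moment arguments of Appendix D follow the tradition of Ref. [11].

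### B. Limitations

All results take $N\to\infty$ with the model and $\epsilon$ fixed, and they do not cover singular models. The boundary is essential to the lower bound in Theorem 2, since a flat prior is exact for an unrestricted normal mean. For $K\ge2$, Theorem 1 has the optimal dependence on $K$, but we have not determined the optimal dependence on $\epsilon$.

### C. Conclusion

In regular models on compact convex sets, the GPI can be met to any fixed accuracy while the loss stays within a dimension-independent factor of equipartition. For one parameter, this factor must grow like $\epsilon^{-2/5}$ as the tolerance shrinks, and that growth is attainable.

## APPENDIX A: PROOF OF LEMMA 1

Constants in this appendix may depend on the model. Fix a true parameter $\theta$. Let $\ell_N(h)$ be the log-likelihood ratio of $\theta'$ to $\theta$, where $h=\sqrt N\,I(\theta)^{1/2}(\theta'-\theta)$. Put

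$$\Xi=\sup_{\theta'}\Big|N^{-1/2}\sum_{i\le N}\big(\nabla\log q(X_i|\theta')-\mathbb E_\theta\nabla\log q(X_i|\theta')\big)\Big|.$$

Sobolev's inequality on $\Theta$ and the moment inequalities for independent sums bound every moment of $\Xi$, uniformly in $N$ and $\theta$. Regularity makes the divergence between $\theta$ and $\theta'$ comparable to $|\theta-\theta'|^2$. Hence

$$-C(\Xi^2+|h|^2)\le\ell_N(h)\le C\Xi^2-c|h|^2.\tag{A1}$$

*Part (i).* By Eq. (1), $-D_N=\mathbb E\log\int e^{\ell_N}dw_N$ is bounded. The left inequality in (A1) then bounds the mass of every unit ball in the $h$ coordinate. The right inequality bounds $\int e^{-c|h|^2}dw_N$ from below. The tail of this integral is uniformly small by the first bound, so a ball of fixed radius has mass bounded below.

*Part (ii).* Tameness gives vague compactness. Write $\langle\cdot\rangle$ for the posterior average. Tameness and (A1) give

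$$\Big|\log\int e^{\ell_N}dw_N\Big|\le C(1+\Xi^2),\qquad\langle e^{c|h|^2/2}\rangle\le e^{C(1+\Xi^2)}.$$

In particular $\langle|h|^k\rangle\le C_k(1+\Xi)^k$.

By Taylor's theorem, $\ell_N(h)=h\cdot W_N-|h|^2/2+o_P(1)$ uniformly on bounded sets, where $W_N$ converges in law to $W$. Eq. (A1) controls the remaining values of $h$, and the preceding bounds give uniform integrability. Thus $D_N\to D(0)$ and $\mathbb E|\langle h\rangle|^2\to R(0)$.

Let $\bar q$ be the predictive density and $\varphi(r)=r-1-\log r$. Given the data, the loss is $\int q_\theta\,\varphi(\bar q/q_\theta)$. On $\{B\le B_0\}$, Taylor expansion gives

$$N\varphi(\bar q/q_\theta)=\tfrac12\big(\nabla\log q_\theta\cdot I^{-1/2}\langle h\rangle\big)^2+O_{B_0}\big(N^{-1/2}\langle|h|^3\rangle\big).$$

On the complement, use convexity of $\varphi$ and $\varphi(e^s)\le s^2(1+e^s)/2$. They bound the contribution to $N$ times the loss by $C\langle|h|^2\rangle\sup_{\theta'}\mathbb E_{\theta'}[B^2;B>B_0]$. Letting $N\to\infty$ and then $B_0\to\infty$ proves $NG_N\to R(0)/2$. ∎

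## APPENDIX B: PROOF OF EQ. (6)

Let $e_j(x)=(|x-a_j|^2-\min_k|x-a_k|^2)/4$, and let $n(t)$ count the indices with $e_j\le t$. If $j_*$ indexes a closest point, then

$$-\sum_jp_j\log p_j=\sum_jp_je_j+\log\sum_je^{-e_j}\le\sum_{j\ne j_*}(1+e_j)e^{-e_j}=\int_0^\infty(n(t)-1)\,te^{-t}\,dt.\tag{B1}$$

We bound $\mathbb E\,n(t)$ at $x=h+W$, using the Gaussian concentration bound $\mathbb Ee^{\lambda|W|}\le e^{\lambda\sqrt K+\lambda^2/2}$ for $\lambda\ge0$.

*Small $t$.* Suppose $s=4t/L^2\le1/16$. The condition $e_j\le t$ says that

$$2(x-a_j)\cdot(a_k-a_j)\le|a_k-a_j|^2+4t\quad\text{for all }k.$$

This set lies in the Voronoi cell of $a_j$ dilated about $a_j$ by the factor $1+s$. Change variables back to that cell. There $|x-a_j|\le L+|x-h|$, so the dilation multiplies the normal density by at most $e^{s|x-h|(L+|x-h|)}$.

Summing over cells and applying Cauchy–Schwarz gives

$$\mathbb E\,n(t)\le(1+s)^K\,\mathbb Ee^{sL|W|+s|W|^2}\le\exp\big(3sK+sL\sqrt K+s^2L^2\big).$$

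For $L\ge30\sqrt K$, the exponent is at most $t/2$ and also at most $C(t+t^2)\sqrt K/L$. Hence $\mathbb E\,n(t)-1\le C(t+t^2)e^{t/2}\sqrt K/L$.

*Large $t$.* For $t\ge L^2/64$, comparing volumes of disjoint balls gives

$$\mathbb E\,n(t)\le\mathbb E\big(3+2|W|/L+4\sqrt t/L\big)^K\le3^Ke^{2K\sqrt t/L}\,\mathbb Ee^{K|W|/L}\le e^{t/4}.$$

This range contributes $O(1/L)$ to the expectation of (B1). Eqs. (2) and (5) now give Eq. (6). ∎

## APPENDIX C: THE TRANSITION LAYER

### 1. Linear response

Let $M_0(y)=\cosh^2y$ and $v_0=M_0'/M_0=2\tanh y$, so that $v_0'+v_0^2/2=2$. For a perturbation $f$ of $M_0$, put $\rho=f/M_0$ and define

$$\lambda_j(f)=\int\big[\rho''(jy^{j-1}-v_0y^j)-v_0'\rho'y^j\big]dy,\qquad\mu_j=\int v_0'\,y^{j+1}dy.$$

For odd $j$, $\lambda_j(f)$ depends only on the even part of $f$. If $\rho''$ and $\rho'''$ decay exponentially, then

$$\lambda_j(f)=-\int y^j(\rho''+v_0\rho')'\,dy.$$

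Every $\lambda_j$ therefore vanishes on the three *null modes* $\cosh^2y$, $\sinh2y$ and $y\sinh2y$, for which $\rho''+v_0\rho'$ is constant.

Write

$$\beta(s)=\frac{\pi s/2}{\sin(\pi s/2)}=\sum_n\beta_ns^{2n},\qquad(4-s^2)\beta(s)=\sum_n\chi_ns^{2n}.$$

The two-sided Laplace transforms of $\operatorname{sech}^2y$, $\operatorname{sech}^2y\tanh y$ and $\operatorname{sech}^4y$ are $2\beta(s)$, $s\beta(s)$ and $(4-s^2)\beta(s)/3$. In particular, all $\beta_n$ and $\chi_n$ are positive.

For $f=e^{ty}$ we have

$$\rho''+v_0\rho'=e^{ty}\operatorname{sech}^2y\,(t^2-2t\tanh y-2\operatorname{sech}^2y).$$

Hence, for small $t$ and $z$,

$$\sum_j\lambda_j(e^{ty})\frac{z^j}{j!}=-\frac{2z}3\,\beta(t+z)\big[4-(t+z)^2+3tz\big],\qquad\sum_j\mu_j\frac{z^j}{j!}=4\beta'(z).\tag{C1}$$

Comparing coefficients gives

$$\frac{\lambda_{2k+1}\big(y^{2i}/(2i)!\big)}{(2k+1)!}=-\tfrac23E_{ik},\qquad\frac{\mu_{2k+1}}{(2k+1)!}=4J_k,\tag{C2}$$

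where $J_k=(2k+2)\beta_{k+1}$ and

$$E_{ik}=\binom{2i+2k}{2i}\chi_{i+k}+3\binom{2i+2k-2}{2i-1}\beta_{i+k-1}.$$

The second term is absent when $ik=0$. Using $\beta_1=\pi^2/24$, $\beta_2=7\pi^4/5760$ and $\beta_3=31\pi^6/967680$, we obtain the following values to five decimals.

| | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| $E_{0k}$ | 4 | 0.64493 | 0.06228 |
| $E_{1k}$ | 0.64493 | 2.84110 | 1.49277 |
| $J_k$ | 0.82247 | 0.47352 | 0.18479 |

We regard $E_i$ and $J$ as vectors indexed by $k=0,1,2$.

**Lemma 2.** *Define $\mathcal L(z_0,z_1,z_2)=z_2-0.52z_1+\tau z_0$, with $\tau\approx0.06827$ chosen so that $\mathcal L(E_0)=0$. Then $\mathcal L(J)<0$, and $\mathcal L(E_i)>0$ for every $i\ge1$.*

*Proof.* The table gives $\mathcal L(J)<-0.005$ and $\mathcal L(E_1)>0.05$.

Let $i\ge2$. The series $\beta_n=2\cdot4^{-n}\sum_{r\ge1}(-1)^{r-1}r^{-2n}$ gives $0<\chi_{i+1}=4\beta_{i+1}-\beta_i\le\beta_i/15$. With $d_i=\binom{2i+2}2\ge15$, it follows that

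$$E_{i2}\ge2i\,d_i\beta_{i+1}\ge\tfrac i2d_i\beta_i\ge(d_i/15+6i)\beta_i\ge E_{i1}>0.$$

Hence $\mathcal L(E_i)>0$. ∎

### 2. The upper bound in Theorem 2

Define $\gamma_*$ and $\kappa^2$ by

$$12J_k=\gamma_*E_{0k}+\kappa^2E_{1k},\qquad k=0,1.\tag{C3}$$

The solution is $\gamma_*\approx2.2264$ and $\kappa^2\approx1.4946$. Since $\kappa^2>0$, the atoms at $\pm\kappa$ are real.

First consider one cell, with unit atoms at $\pm2b$ and atoms of weight (7) at $\pm\kappa$. Put $y=bx$ and $\delta=b^{-2}$. Then

$$m=4e^{-x^2/2-2b^2}M(y),\qquad M=\tfrac12\cosh2y+\tfrac12(1+\gamma\delta)\cosh(\kappa\sqrt\delta\,y).$$

With $v=M'/M$, Eq. (2) becomes

$$g=\delta^{-1}\big(v'+\tfrac12v^2-2\big)+\log4M-yv.$$

Let $f=\gamma/2+\kappa^2y^2/4$ and $\rho=f/M_0$. For bounded $\gamma$ and small $\delta$, we have $M/M_0=1+\delta\rho+O(\delta^2e^{-3|y|/2})$. The first two derivatives of the error obey the same bound. Therefore

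$$g=g_0+O(\delta e^{-|y|}),\qquad g_0=\rho''+v_0\rho'+\log4M_0-yv_0.$$

The function $g_0$ is $O(e^{-|y|})$, and integration by parts gives $j\int y^{j-1}g_0\,dy=\lambda_j(f)+\mu_j$. By (C2) and (C3), its zeroth and second moments vanish at $\gamma=\gamma_*$.

The integral of $g_0$ is affine in $\gamma$ with slope $-4/3$. The intermediate value theorem therefore gives $\gamma=\gamma_*+O(\delta)$ for which $\int g\,dy=0$ exactly. For this value $\int y^2g\,dy=O(\delta)$, and the odd moments vanish by symmetry. Expanding the standard normal density $\phi$ with a fourth-order remainder gives, uniformly in $h$,

$$S(h)=b^{-1}\int g\,\phi(y/b-h)\,dy=O(\delta b^{-3}+b^{-5})=O(b^{-5}).$$

Now join any finite or infinite run of consecutive cells, with adjacent cells sharing a unit atom. At any $x$, the atoms outside the nearest cell have total posterior weight $O(e^{-2b^2})$, with further exponential decay in their distance and in the distance of $x$ from the run. Thus $g$ differs from the sum of the single-cell functions by $O(e^{-b^2})$.

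Cells other than the one nearest to $h$ contribute an exponentially small total to $S(h)$. Hence $|S|\le Cb^{-5}$ everywhere.

The priors of Sec. III C are tame. Their local limits are such runs, with a unit atom within $4b$ of the origin. Lemma 1 and Eq. (3), with $b=(C/\epsilon)^{1/5}$, give $\mathcal P(\epsilon)\le8b^2+\epsilon$. ∎

## APPENDIX D: THE LOWER BOUND IN THEOREM 2

Apply Lemma 1 at the left endpoint of $\Theta$ and at each fixed local displacement from it. It then suffices to prove the following statement in the local model.

**Proposition.** *There are $c,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every $w$ supported on $[0,\infty)$ with $|S|\le\epsilon$ on $[0,\infty)$ satisfies $\sup_{h\ge0}R(h)\ge c\epsilon^{-2/5}$.*

Suppose this is false. Then there is a sequence of measures with $\epsilon\to0$ and $\epsilon^{2/5}\sup_{h\ge0}R\to0$. We suppress its index and pass to subsequences freely.

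Write $A=T'=1+u''\ge0$ for the posterior variance. Then

$$g=u+\tfrac12u'^2+A,\qquad\big(u+\tfrac12u'^2\big)'=u'A,\qquad mg'=(mA)'.\tag{D1}$$

### 1. The endpoint forces a sharp transition

Since $T\ge0$, we have $u'(x)\ge-x$. We cannot have $u'>1$ everywhere, because $\mathbb E\,u(h+W)\le S(h)\le\epsilon$ for $h\ge0$. Let $x_*\ge-1$ be the first point at which $u'=1$, and put $2b=\sup_{x\ge x_*}|u'(x)|$.

Monotonicity of $T$ gives $R(h)\ge u'(h)^2/2$, and so $2b\le1+(2\sup R)^{1/2}$. Hence

$$\epsilon b^5\to0.\tag{D2}$$

Also, $u''\ge-1$ gives

$$1\le u'(x)\le1+x_*-x\qquad(x\le x_*).\tag{D3}$$

Since $\mathbb EA(X)=1+\mathbb E\,Wu'(X)$, these bounds imply

$$u(h)+\tfrac12\mathbb E\,u'(h+W)^2=O(b)\qquad\big(h\ge\max(x_*,0)\big).\tag{D4}$$

*We claim that $b\to\infty$.* Otherwise, translate $x_*$ to zero. The functions $m(x)e^{x^2/2}$ are locally bounded Laplace transforms, bounded below at zero, so they converge with all derivatives. The bounds on $u'$ give uniform polynomial bounds on $u$ and on integrals of $A$ over unit intervals.

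The limit therefore has $S(h)=0$ for $h\ge1$. Uniqueness of Laplace transforms gives $g\equiv0$, so $mA$ is constant by (D1). By (D3), $m$ decays exponentially on the left, which forces that constant to be zero. Then $u'(x)=1-x$, contradicting boundedness of $u'$ on the right. This proves the claim.

Choose a point of $[x_*,\infty)$ where $|u'|\ge2b-1$. Because $u''\ge-1$, we have $|u'|=(2-o(1))b$ on an interval of length $2\sqrt b$ on one side of this point. That interval lies to the right of $x_*$. Eq. (D4), applied at its midpoint and then for general $h$, gives

$$\inf_{x\ge x_*}u(x)=-(2+o(1))b^2.$$

Choose $x_0\ge x_*$ where $u$ is within one of this infimum. Eq. (D4) at $x_0+1$ shows that $|u'(x_0+x)|/b\to2$ in measure on bounded sets. By (D3), $x_0-x_*\to\infty$.

Any limit of $u'(x_0+x)/b$ is nondecreasing and takes the values $\pm2$. By near-minimality, its integral from $0$ to any $x$ is nonnegative. The limit is therefore $2\operatorname{sgn}x$.

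Move $x_0$ by $o(1)$ to a zero of $u'$, and make that point the origin. We now have

$$T(0)=0,\qquad T(\pm1)/b\to\pm2,\qquad|u'(x)|\le2b+|x|.\tag{D5}$$

Since $T$ takes values in the translated half-line, $|S|\le\epsilon$ on $[-b,\infty)$. Everywhere, $|S(h)|\le C(b+|h|)^2$.

### 2. Moment conditions

Let $\nu$ be the posterior law of $t=h/b$ at $x=0$. Put

$$M(y)=\int e^{ty}\,\nu(dt),\qquad v=M'/M,\qquad\delta=b^{-2},$$

so that $T(x)=b\,v(bx)$.

Take $F(x)=x^je^{-x^2/4}$ with $0\le j\le5$. Its derivative is the convolution of $\phi$ with a fixed polynomial times $e^{-h^2/2}$. The bounds on $S$ therefore give $\int F'g\,dx=O(\epsilon+e^{-b})$. By (D1), the same integral equals $\int A(F'-u'F)\,dx$.

The part of the last integral over $|x|>\sqrt b$ is $O(e^{-b/5})$. Set

$$\omega(y)=e^{-\delta y^2/4}\,\mathbf 1\{|y|\le b^{3/2}\},\qquad k_j=jy^{j-1}-vy^j+\tfrac12\delta y^{j+1}.$$

Changing variables and using (D2) gives

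$$\int v'k_j\,\omega\,dy=O\big(b^{j-2}(\epsilon+e^{-b/5})\big)=o(\delta),\qquad0\le j\le5.\tag{D6}$$

### 3. The shape of the transition

On the support of $\omega$, we have $|v|\le2+o(1)$, $yv\ge0$ and $\delta|y|=o(1)$. The case $j=1$ of (D6) gives $\int yvv'\omega\,dy\le C$. Together with (D5), this yields

$$v(\pm Y)^2\ge4-C/Y-o(1)\quad\text{for each fixed }Y>0.\tag{D7}$$

Thus $k_5\le-|y|^5/2$ on the support of $\omega$ outside a fixed interval. The case $j=5$ then gives $\int|y|^5v'\omega\,dy\le C$.

The transforms $M$ are locally bounded. They converge, with all derivatives, to the transform of a probability measure on $[-2,2]$. For this paragraph and the next, write $M,v,\nu$ for the limits. Then $v(\pm\infty)=\pm2$. Passing to the limit in (D6) for $j=1,2,3$ and integrating by parts shows that

$$\Gamma=v'+\tfrac12v^2-2$$

is orthogonal to every polynomial of degree at most two.

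Direct differentiation gives

$$(M^2\Gamma)'=-M\,(4M-M'')'.$$

The function $4M-M''=\int(4-t^2)e^{ty}\nu(dt)$ is convex. So $(M^2\Gamma)'$ can change sign only from positive to negative, and $\{\Gamma>0\}$ is an interval, possibly empty or unbounded. Some nonzero polynomial $P$ of degree at most two then satisfies $P\Gamma\ge0$. Orthogonality forces $\Gamma\equiv0$. Since $v(0)=0$, the limit is $v_0$.

Returning to the sequence, we have shown that $M\to M_0$. This is the transform of the measure $\nu_0$ with masses $\tfrac14,\tfrac12,\tfrac14$ at $-2,0,2$. Change $b$ by a factor $1+o(1)$ so that $A(0)=2b^2$. Eqs. (D6) and (D7) persist, and now $M-M_0$ and its first two derivatives vanish at zero.

### 4. The first correction

Put

$$d=v-v_0,\qquad\eta=\delta+\int|d'|(1+|y|^5)\,\omega\,dy.$$

Then $\eta$ is bounded, and $|d|\le C\eta$ for $|y|\le b$. Hence $(M-M_0)/\eta$ is locally bounded.

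Let $\Pi(t)=t^2(t^2-4)^2$. The function $\Pi(\partial_y)(M-M_0)/\eta$ is the Laplace transform of the positive measure $\Pi\nu/\eta$. Its integrals against fixed smooth bumps are bounded. Being positive and convex, it is locally bounded, and being a Laplace transform, so are all its derivatives.

Interior estimates for this constant-coefficient equation give

$$(M-M_0)/\eta\to f\quad\text{locally, with all derivatives},\qquad\Pi(\partial_y)f=\int e^{ty}\sigma(dt),\quad\sigma\ge0.\tag{D8}$$

In particular, each fixed moment of $\nu-\nu_0$ is $O(\eta)$. With $\rho=f/M_0$, we also have $d/\eta\to\rho'$ locally, with all derivatives.

To control what escapes to infinity, we prove the one-sided bound

$$d'(y)\ge-C\eta\,e^{-|y|/2}.\tag{D9}$$

For $|y|>b$ it follows from $d'\ge-v_0'$ and $\eta\ge\delta$. By reflection it remains to treat $0\le y\le b$.

Let $\zeta(t)$ equal $4$, $2$ and $0$ on $t<-1$, $|t|\le1$ and $t>1$ respectively. Under the law $e^{ty}\nu(dt)/M(y)$,

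$$0\le\operatorname{Var}(t+\zeta)=v'+2\langle t\zeta\rangle-2v\langle\zeta\rangle+\langle\zeta^2\rangle-\langle\zeta\rangle^2.\tag{D10}$$

Equality holds for $\nu_0$.

Multiply any of $\zeta$, $\zeta^2$ or $t\zeta$ by $e^{ty}$. Interpolate the values and first derivatives of the product at $0,\pm2$ by a polynomial in $t$ of degree at most five. Its coefficients are $O(1+y)$, and the remainder is at most $C(1+y)^2e^y\,\Pi(t)$ in absolute value for all real $t$. The integrals of the product against $\nu$ and $\nu_0$ therefore differ by $O(\eta(1+y)^2e^y)$.

Moreover, $|\log(M/M_0)|\le C\eta y$, and (D7) with monotonicity of $v$ gives $M_0/M\le Ce^{y/4}$. Each average in (D10) thus differs from its value for $\nu_0$ by $O(\eta e^{-y/2})$. The values for $\nu_0$ are $O(e^{-2y})$, and $v-v_0=O(\eta)$. Subtracting the equality for $\nu_0$ from (D10) proves (D9).

Along a further subsequence, define

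$$\alpha=\lim\delta/\eta,\qquad\xi=\lim_{Y\to\infty}\ \lim\ \eta^{-1}\int_{|y|>Y}|d'|\,|y|^5\omega\,dy.$$

Both are nonnegative, and the definition of $\eta$ gives

$$\alpha+\xi+\int|\rho''|(1+|y|^5)\,dy=1.\tag{D11}$$

Using $v_0''+v_0v_0'=0$, we can write the left side of (D6) as

$$\delta(\mu_j+o(1))+\int d'k_j\,\omega\,dy-\int v_0'\,d\,y^j\omega\,dy.$$

Divide by $\eta$ and pass to the limit. For $j\le4$, the fifth-moment weight in $\eta$ makes the tails negligible. For $j=5$, Eq. (D9) lets us replace $d'$ by $|d'|$ in the tails, where $k_5/|y|^5\to-2$ by (D7). We obtain

$$\alpha\mu_j+\lambda_j(f)=0\quad(0\le j\le4),\qquad\alpha\mu_5+\lambda_5(f)=2\xi.\tag{D12}$$

### 5. Positivity gives a contradiction

By (D11), $\rho$ differs from an affine function by $o(1)$ at each end of the line. Subtract from $f$ a combination of $e^{\pm2y}$ and $ye^{\pm2y}$ to obtain $\tilde f=o(e^{2|y|})$. This does not change $\Pi(\partial_y)f$. We claim that $\sigma$ is carried by $(-2,2)$ and that

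$$\tilde f''(y)=\int e^{ty}(4-t^2)^{-2}\sigma(dt).\tag{D13}$$

To see this, convolve $\tilde f$ with a nonnegative smooth bump of unit mass. All derivatives of the result are $o(e^{2|y|})$, and $\sigma$ is multiplied by a positive function. The claim about the support then follows from (D8).

Next factor $\Pi(\partial)=(\partial-2)^2(\partial+2)^2\partial^2$. Remove the first factor by integrating twice from $+\infty$ with weight $e^{-2y}$. Remove the second by integrating twice from $-\infty$ with weight $e^{2y}$. The boundary terms vanish, and Tonelli's theorem applies. Shrinking the bump gives (D13).

Modulo the null modes, the even part of $f$ is therefore

$$\sum_{i\ge0}f_i\frac{y^{2i}}{(2i)!},\qquad f_i=\int\frac{t^{2i-2}}{(4-t^2)^2}\,\sigma(dt)\ge0\quad(i\ge1),$$

with $f_0$ of either sign.

We may apply $\lambda_1,\lambda_3,\lambda_5$ to this series term by term. Indeed, $\tilde\rho=\tilde f/M_0$ and its derivative vanish at infinity, and $\int|\tilde\rho''||y|^5dy<\infty$. It follows that $\int|\tilde\rho||y|^3dy<\infty$, $y^5\tilde\rho'\to0$ and $y^4\tilde\rho\to0$. Two integrations by parts express $\lambda_j(\tilde f)$ as the integral of $\tilde\rho$ against a kernel of size $O(1+|y|^3)$. Dominated convergence applies because all nonconstant terms of the series are nonnegative.

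Eqs. (C2) and (D12) now give

$$4\alpha J-\tfrac23\sum_{i\ge0}f_iE_i=(0,\,0,\,2\xi/5!).$$

Apply the functional $\mathcal L$ of Lemma 2. The left side becomes nonpositive and the right side nonnegative. The strict inequalities in Lemma 2 force $\alpha=\xi=0$ and $f_i=0$ for $i\ge1$. In particular $\sigma=0$. The first coordinate then gives $f_0=0$.

Thus $f$ is a combination of the null modes, $y\cosh^2y$ and $y$. We have $\lambda_0(y\cosh^2y)=-4$, while (C1) gives $\lambda_0(y)=0$ and $\lambda_2(y)=-\tfrac43(2\chi_1+3)\ne0$. The cases $j=0$ and $j=2$ of (D12) remove these two terms. Finally, $f(0)=f'(0)=f''(0)=0$ removes the null modes.

Hence $f=0$ and $\alpha=\xi=0$, contradicting (D11). This proves the Proposition and completes the proof of Theorem 2. ∎
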